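# A least-square cutting-plane method with R-superlinear residual for solvable $C^\infty$ monotone second-order cone complementarity problems in standard form

Claude

*Autonomous unpublished manuscript*

Pan and Chen obtained superlinear convergence of a least-square method for the second-order cone complementarity problem under strict complementarity with a non-singularity condition, or under a local error bound. We give a different least-square method that needs no such condition when the problem is in standard form, is solvable, and has a monotone $C^\infty$ mapping. In each fixed dimension, the residual falls below $\varepsilon$ after $o(\log(1/\varepsilon))$ function evaluations and operations on real numbers, and the iterates converge to the least-norm solution. The residual estimate requires only a Minty point in place of monotonicity, and it holds over every closed convex semi-algebraic set, including all symmetric cones. In the monotone case, a Hölder error bound of any positive order gives R-quadratic convergence of the iterates with a bounded number of evaluations per iteration. Lower bounds for deterministic methods show that the superlinear rate is the best possible for this class. They also show that it fails for finitely differentiable mappings, for the distance to the solution, and for general non-monotone mappings.

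**Keywords:** second-order cone complementarity problem; superlinear convergence; error bound; Minty condition; ellipsoid method; polynomial interpolation

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subseteq\mathbb R^n$ be a product of second-order cones $\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}$. Given $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a point $\zeta$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$

We study its two principal cases. The first is the *standard form*

$$F(\zeta)\in\mathcal K,\quad\zeta\in\mathcal K,\quad\langle F(\zeta),\zeta\rangle=0.\tag{2}$$

The second is the Karush–Kuhn–Tucker (KKT) system of the convex program $\min\{g(x)\mid Ax=b,\ x\in\mathcal K\}$. Both are variational inequalities

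$$\zeta\in C,\qquad\langle F(\zeta),\xi-\zeta\rangle\ge0\quad\forall\xi\in C,\tag{3}$$

over a closed convex semi-algebraic set $C$. For (2) we take $C=\mathcal K$. For the KKT system, $C$ is the product of $\mathcal K$ with the space of multipliers, and the mapping $(x,y)\mapsto(\nabla g(x)-A^{\rm T}y,Ax-b)$ is monotone.

Pan and Chen [16] applied a semi-smooth Levenberg–Marquardt method to the merit function $\Psi=\frac12\|\Phi\|^2$. Here $\Phi$ consists of fixed positive multiples of the Fischer–Burmeister (FB) residuals and of the gaps $\max\{0,\langle F_i,G_i\rangle\}$ of the blocks. Their Theorem 5.3 gives fast local convergence to a strictly complementary solution that satisfies a non-singularity condition. Their Theorem 5.6 assumes instead the local error bound

$$\operatorname{dist}(\zeta,S)\le\kappa\|\Phi(\zeta)\|^\theta\tag{4}$$

with $\theta=1$, where $S$ is the solution set. They observe that their argument does not allow $\theta=1/2$. They also leave open which problems satisfy (4), and how to treat general symmetric cones.

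Such hypotheses have been relaxed in several ways. Kanzow, Ferenczi and Fukushima [7] replace strict complementarity by other regularity conditions for second-order cone programs, as do Bao et al. [2] for nonlinear semidefinite programs. Fischer [5] treats non-isolated solutions under a Lipschitz error bound. Lee and Wright [8] obtain superlinear decrease of the residual under Hölder error bounds of order greater than $1/2$. Algebraic structure can also take the place of regularity, as in deflation for isolated roots of polynomial systems [9] and in recent interior point methods for linear semidefinite programs [13].

A smooth monotone problem, however, need not satisfy (4) for any $\theta>0$. To our knowledge, the best rate known for the whole class is the linear rate of cutting-plane methods [12,14], which Anagnostides et al. [1] extended to problems with a Minty point. High-order methods such as [10] have dimension-free rates, but these are sublinear.

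In this paper we remove the error bound, and every other regularity condition on the solution, for $C^\infty$ problems (3) with a Minty point. This class contains all solvable monotone $C^\infty$ problems. Theorem 5.2 shows that a residual $\varepsilon$ is reached with $o(\log(1/\varepsilon))$ evaluations of $F$ and operations on real numbers. Thus the residual, and $\Psi$ in the case (2), converges R-superlinearly as a function of the total work. For monotone problems the whole sequence converges, and Theorem 5.3 gives an R-quadratic rate under (4) with any $\theta>0$. Theorem 6.1 provides the matching lower bounds.

These results have a price. The local theorems of [16] need neither monotonicity nor high smoothness, and they concern a practical algorithm. Our rates are R-rates for a different method, whose constants grow very quickly with $n$.

The idea is as follows. The ellipsoid method needs only a small fraction of $\log(1/\varepsilon)$ steps to reduce the width of its ellipsoid, in some direction, to a small power of $\varepsilon$. Along that direction a smooth mapping agrees with a polynomial up to $O(\varepsilon^4)$. The polynomial model yields either an approximate solution or a cut whose normal is orthogonal to all thin directions found so far. Such cuts produce a further thin direction, and the process ends once there are $n$ of them. Setting thin directions aside is a known device; see [6] and the cylindrification of Lobel, Paes Leme and Vladu [11]. For the complexity of univariate zero finding, including the residual criterion, see [15]. Our contribution is to combine this device with interpolation on a hierarchy of scales.

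Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin. The set $C\subseteq\mathbb R^n$ is non-empty, closed, convex and semi-algebraic, with a fixed description, and $\Pi$ is the projection onto it. Mappings are defined on all of $\mathbb R^n$, monotonicity refers to all of $\mathbb R^n$, and logarithms are to base 2.

## 2. Preliminaries

For a continuous mapping $H$, let ${\rm VI}(H)$ denote problem (3) with $H$ in place of $F$. Its solutions are the zeros of the natural residual

$$r_H(\zeta):=\|\zeta-\Pi(\zeta-H(\zeta))\|.$$

Since $\Pi$ is non-expansive, any two mappings $H$ and $\tilde H$ satisfy

$$|r_H(\zeta)-r_{\tilde H}(\xi)|\le2\|\zeta-\xi\|+\|H(\zeta)-\tilde H(\xi)\|.\tag{5}$$

For problem (2) there is a constant $c>0$ such that

$$c^{-1}r_F(\zeta)\le\|\Phi(\zeta)\|\le c\,r_F(\zeta)\,(1+\|\zeta\|+\|F(\zeta)\|).\tag{6}$$

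Indeed, the norms of the FB and natural residuals are within constant factors of each other [3]. Moreover, if $e=\zeta-\Pi(\zeta-F(\zeta))$, then $\zeta-e$ and $F(\zeta)-e$ are complementary, so that $\langle\zeta_i,F_i(\zeta)\rangle=\langle e_i,\zeta_i+F_i(\zeta)\rangle-\|e_i\|^2$ in each block.

DEFINITION 2.1 *A point $\zeta^*\in C$ is a Minty point of $H$ if $\langle H(\xi),\xi-\zeta^*\rangle\ge0$ for all $\xi\in C$.*

Every Minty point of a continuous mapping $H$ solves ${\rm VI}(H)$. The converse holds when $H$ is monotone or pseudo-monotone. We use three further facts about continuous mappings from [4, Chapter 2]. A variational inequality over a non-empty compact convex set has a solution, a monotone one has a closed convex solution set, and a strongly monotone one has exactly one solution.

An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. The *work* of a computation is its number of operations plus its number of evaluations of the mapping. Our subproblems are handled by the following theorems of Renegar.

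LEMMA 2.2 [17,18] *Fix the variables, the quantifiers, the Boolean structure and the number of polynomials of a first-order formula over $\mathbb R$. There is a constant $a$ such that the following statements hold for polynomials of degree at most $d$, uniformly in their real coefficients.*

(a) *If there are no free variables, the truth of the formula can be decided with $O(d^a)$ operations.*

(b) *If the formula defines a non-empty subset of $B(R)$ and $0<\delta<R$, then a point within distance $\delta$ of this subset can be computed with $O(d^a\log\log(3+R/\delta))$ operations.*

The next lemma is the usual shallow-cut ellipsoid update, restricted to finitely many choices.

LEMMA 2.3 *There are $\beta,\vartheta\in(0,1)$, depending only on $n$, with the following property. For each $d\in\{1,\dots,n\}$ there is a finite family $\mathcal E_d$ of pairs $(v',T')\in\mathbb R^d\times\mathbb R^{d\times d}$, with $0<|\det T'|\le\vartheta$, such that for every unit vector $g\in\mathbb R^d$ some pair satisfies*

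$$\{v\in B(1)\mid\langle g,v\rangle\le\beta\}\subseteq v'+T'B(1).$$

*Proof* Fix a unit vector $g_0$. The half ball $\{v\in B(1)\mid\langle g_0,v\rangle\le0\}$ lies in an ellipsoid of smaller volume than $B(1)$ [6, Chapter 3]. A slight enlargement still has smaller volume and contains the half ball in its interior. It therefore contains $\{v\in B(1)\mid\langle g_0,v\rangle\le2\beta\}$ for some $\beta\in(0,1)$. Rotate it so that $g_0$ runs through a finite $\beta$-net of the unit sphere. Finally, take the least $\beta$ and the largest volume ratio over $d\le n$. ■

We also record standard estimates for Tikhonov regularization.

LEMMA 2.4 *Let $F$ be continuous and monotone with $S\ne\emptyset$, and let $\zeta^\dagger$ be the least-norm element of $S$. For $\nu\in(0,1]$, put $H_\nu(\zeta):=F(\zeta)+\nu\zeta$ and let $z_\nu$ solve ${\rm VI}(H_\nu)$.*

(a) *We have $\|z_\nu\|\le\|\zeta^\dagger\|$, $r_F(z_\nu)\le\nu\|\zeta^\dagger\|$ and $\|z_\nu-\zeta^\dagger\|^2\le\|\zeta^\dagger\|\operatorname{dist}(z_\nu,S)$. In particular, $z_\nu\to\zeta^\dagger$ as $\nu\downarrow0$.*

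(b) *There is a constant $c_F$, independent of $\nu$ and $\zeta$, such that*

$$\nu\|\zeta-z_\nu\|^2\le c_F\,r_{H_\nu}(\zeta)\,(1+\|\zeta\|+\|H_\nu(\zeta)\|)\quad\forall\zeta\in\mathbb R^n.$$

*Proof* Write $z=z_\nu$ and $H=H_\nu$.

(a) Adding $\langle F(z)+\nu z,\zeta^\dagger-z\rangle\ge0$ and $\langle F(z),z-\zeta^\dagger\rangle\ge0$ gives $\langle z,z-\zeta^\dagger\rangle\le0$. This proves the first bound, and the second follows from (5). Every $\xi\in S$ satisfies $\langle\zeta^\dagger,\xi-\zeta^\dagger\rangle\ge0$, so

$$\|z-\zeta^\dagger\|^2\le\langle\zeta^\dagger,\zeta^\dagger-z\rangle\le\langle\zeta^\dagger,\xi-z\rangle.$$

This gives the third bound. The first two bounds and compactness imply $\operatorname{dist}(z_\nu,S)\to0$.

(b) Let $e=\zeta-\Pi(\zeta-H(\zeta))$. Then $\langle H(\zeta)-e,z-\zeta+e\rangle\ge0$ and $\langle H(z),\zeta-e-z\rangle\ge0$. Adding these and using strong monotonicity, we get

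$$\nu\|\zeta-z\|^2\le\langle H(\zeta)-H(z),\zeta-z\rangle\le\langle e,\zeta-z+H(\zeta)-H(z)\rangle.$$

By (a), $z$ and $H(z)$ are bounded uniformly in $\nu$, and the assertion follows. ■

## 3. Properties of the polynomial models

Let $0<\varepsilon\le1/2$ and $L:=\log(1/\varepsilon)$. Take a centre $x\in\mathbb R^n$, orthonormal vectors $u_1,\dots,u_i$ with $0\le i\le n$, and powers of two $J_1,\dots,J_i\ge2$. Define

$$h_l:=\varepsilon^{1/J_l},\qquad\Omega:=\Big\{x+\sum_{l=1}^it_lu_l\ \Big|\ |t_l|\le2h_l,\ l=1,\dots,i\Big\}.\tag{7}$$

Note that $\sqrt\varepsilon\le h_l<1$.

The *model* of $H$ on $\Omega$ is the polynomial mapping $p:\Omega\to\mathbb R^n$, of degree less than $4J_l$ in $t_l$, that interpolates $H$ on the product grid with $4J_l$ equally spaced values of $t_l$, endpoints included. It requires $\prod_{l\le i}4J_l$ evaluations of $H$. For $i=0$ we have $\Omega=\{x\}$ and $p=H(x)$.

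The *least-square step* builds $p$ and decides whether

$$\min_{\xi\in\Omega}\|\xi-\Pi(\xi-p(\xi))\|^2\le\varepsilon^2.\tag{8}$$

If so, it returns a point within distance $\varepsilon^2$ of some $\xi\in\Omega$ with $r_p(\xi)\le\varepsilon$. Otherwise it returns nothing.

Let $\bar J\ge\max\{1,J_1,\dots,J_i\}$ be an integer. The graph of $\Pi$ is a fixed semi-algebraic set, and the coefficients of $p$ can be computed with a number of operations polynomial in $\bar J$. By Lemma 2.2, the test (8) therefore takes $O(\bar J^a)$ operations, and computing the returned point takes $O(\bar J^a\log(2L))$. Here and below, $a$ is a positive integer that depends only on $n$ and $C$, chosen large enough for all formulas that we use. It is essential that the cost of a decision does not depend on $\varepsilon$.

LEMMA 3.1 *Let $H$ be of class $C^{4\bar J}$. Let $M\ge1$ bound the norms of its derivatives of orders $1,\dots,4\bar J$ at all points within distance 1 of $\Omega$, and put $\gamma_0:=11n\cdot16^n$. Then*

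$$\|H(\xi)-p(\xi)\|\le\gamma_0^{\bar J}M\varepsilon^4\quad\forall\xi\in\Omega.$$

*If, in addition, $\gamma_0^{\bar J}M\varepsilon\le1$, then any point $\zeta$ returned by the least-square step satisfies $r_H(\zeta)\le2\varepsilon$.*

*Proof* Let $P_l$ denote interpolation in the variable $t_l$ at its $m_l=4J_l$ nodes. Its norm on continuous functions, which is the Lebesgue constant of equally spaced nodes, is at most $2^{m_l}$. Apply the Lagrange remainder formula to $\langle w,H\rangle$ for unit vectors $w$. Since $h_l^{m_l}=\varepsilon^4$ and $4^m/m!\le11$ for all $m$, this gives

$$\sup_\Omega\|(I-P_l)H\|\le M\frac{(4h_l)^{m_l}}{m_l!}\le11M\varepsilon^4.$$

The identity $I-P_1\cdots P_i=\sum_{l=1}^iP_1\cdots P_{l-1}(I-P_l)$ now bounds the error by $11n\,2^{4n\bar J}M\varepsilon^4$, which proves the first assertion.

Under the additional hypothesis, the error is at most $\varepsilon^3$ and $4M\varepsilon\le1$. Hence (5) gives $r_H(\zeta)\le\varepsilon+\varepsilon^3+(2+M)\varepsilon^2\le2\varepsilon$. ■

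We next show that an unsuccessful least-square step gives information about the directions that it did not sample. For $\rho\ge1$, set $N:=C\cap B(\rho+1)$ and

$$Z:=\Big\{\zeta\in C\cap B(\rho)\ \Big|\ |\langle u_l,\zeta-x\rangle|\le h_l\ \ \forall l\le i,\quad\langle p(\xi),\zeta-\xi\rangle\le\frac{\varepsilon^3}{4\rho}\ \ \forall\xi\in\Omega\cap N\Big\}.\tag{9}$$

The points of $Z$ are the remaining candidates for a Minty point. If $\Omega\cap N=\emptyset$, the last condition is void and $p$ is not needed.

PROPOSITION 3.2 *Suppose that $Z\ne\emptyset$ and that $r_p(\xi)>\varepsilon$ for all $\xi\in\Omega\cap N$. Then $i<n$, and there is a unit vector $g$, orthogonal to $u_1,\dots,u_i$, such that*

$$\langle g,\zeta-x\rangle\le\varepsilon\quad\forall\zeta\in Z.$$

*Proof* Let $U:=\operatorname{span}\{u_1,\dots,u_i\}$ and

$$\Gamma:=\{\zeta\in N\mid|\langle u_l,\zeta-x\rangle|\le2h_l\ \ \forall l\le i\}.$$

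The set $\Gamma$ is convex, contains $Z$, and satisfies $\Gamma\cap(x+U)=\Omega\cap N$. We construct a convex set $D$ such that

$$D\cap(x+U)=\emptyset,\qquad\operatorname{dist}(\zeta,D)\le\varepsilon\quad\forall\zeta\in Z.\tag{10}$$

If $\Omega\cap N=\emptyset$, take $D:=\Gamma$. Otherwise, the variational inequality for $p$ over the compact convex set $\Omega\cap N$ has a solution $\xi$, and we take

$$D:=\{\zeta\in\Gamma\mid\langle p(\xi),\zeta-\xi\rangle<0\}.$$

The choice of $\xi$ gives the first part of (10).

For the second part, put $\xi^+:=\Pi(\xi-p(\xi))$ and $r:=\|\xi^+-\xi\|>\varepsilon$. Since $\xi\in C$, the projection inequality gives $\langle p(\xi),\xi^+-\xi\rangle\le-r^2$. Thus $\xi':=\xi+(\varepsilon/r)(\xi^+-\xi)$ satisfies

$$\xi'\in C,\qquad\|\xi'\|\le\rho+2,\qquad\langle p(\xi),\xi'-\xi\rangle<-\varepsilon^2.$$

Given $\zeta\in Z$, let $\tau:=\varepsilon/(4\rho)$ and $\zeta':=(1-\tau)\zeta+\tau\xi'\in C$. Then $\|\zeta'-\zeta\|\le\tau(2\rho+2)\le\varepsilon$. Because $\varepsilon\le1$ and $\varepsilon\le h_l$ for all $l$, it follows that $\zeta'\in\Gamma$. Moreover,

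$$\langle p(\xi),\zeta'-\xi\rangle<\frac{\varepsilon^3}{4\rho}-\tau\varepsilon^2=0.$$

Hence $\zeta'\in D$, and (10) is proved.

Since $Z\ne\emptyset$, the set $D$ is non-empty, and so $U\ne\mathbb R^n$. Separating $D$ from $x+U$ gives a unit vector $g$ with $\langle g,\zeta'\rangle\le\langle g,x+u\rangle$ for all $\zeta'\in D$ and $u\in U$. This forces $g\perp U$, and the conclusion follows from (10). ■

No monotonicity of $p$ was used. This matters because interpolation need not preserve monotonicity.

## 4. Properties of the localization procedure

The inputs of the procedure are a mapping $H$, an accuracy $\varepsilon\in(0,1/2]$, a radius $\rho\ge1$, a power of two $J\ge2$ and an integer $s\ge2$. We set

$$J_l:=J^{s^{l-1}},\qquad h_l:=\varepsilon^{1/J_l},\qquad l=1,\dots,n+1.\tag{11}$$

Thus $h_1<h_2<\cdots$, so each new direction is localized less precisely than the preceding ones. This compensates for the growing cost of a cut.

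At stage $i$ the directions $u_1,\dots,u_i$ are known, and the columns of a matrix $Q$ form an orthonormal basis of their orthogonal complement. The current region is

$$R(x,T):=\Big\{x+\sum_{l=1}^it_lu_l+QTv\ \Big|\ |t_l|\le h_l\ \ \forall l\le i,\ \ \|v\|\le1\Big\},$$

where $T$ is an invertible matrix of order $n-i$. For $i=n$, terms involving $Q$ and $T$ are omitted.

PROCEDURE 4.1 (*localization*)

(S.0) *Set $i:=0$ and $x:=0$.*

(S.1) *Compute $Q$. Set $x:=x-QQ^{\rm T}x$ and $T:=\rho I$.*

(S.2) *If $i<n$ and some row $w^{\rm T}$ of $T^{-1}$ satisfies $\|w\|\ge1/h_{i+1}$, then set $u_{i+1}:=Qw/\|w\|$, increase $i$ by one, and go to* (S.1).

(S.3) *Form $\Omega$ by* (7). *If $\Omega\cap N\ne\emptyset$, perform the least-square step. If it returns a point, output that point and stop.*

(S.4) *If $i=n$, stop without output. Otherwise, with $Z$ given by* (9), *look for $(v',T')\in\mathcal E_{n-i}$ such that*

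$$Z\cap R(x,T)\subseteq R(x+QTv',TT').\tag{12}$$

*If there is none, stop without output. If there is one, replace $(x,T)$ by $(x+QTv',TT')$ and go to* (S.2).

Each inclusion (12) is a sentence of the kind covered by Lemma 2.2(a). The point $\xi$ and the vector $g$ in the proof of Proposition 3.2 are never computed.

PROPOSITION 4.2 *There are constants $c$ and $\gamma$, depending only on $n$ and $C$, for which the following statements hold.*

(a) *For any inputs, Procedure 4.1 stops after at most*

$$c\,\frac{L+J_{n+1}\log(2\rho)}{J}\tag{13}$$

*evaluations of $H$. If $s\ge a+1$, its work is at most $c\,(L+J_{n+1}\log(2\rho L))/J$.*

(b) *Suppose that $H$ is of class $C^{4J_n}$ and has a Minty point $\zeta^*\in B(\rho)$. Let $M\ge1$ bound its derivatives of orders $1,\dots,4J_n$ on the ball $\hat B:=B(\rho+2+4\sqrt n)$. If*

$$\gamma^{J_n}M\rho^2\varepsilon\le1,\tag{14}$$

*then the procedure outputs a point $\zeta\in\hat B$ with $r_H(\zeta)\le2\varepsilon$.*

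*Proof* (a) Consider a stage $i<n$ and put $d:=n-i$. Initially $|\det T|=\rho^d$, and each update in (S.4) multiplies $|\det T|$ by at most $\vartheta$. Whenever (S.3) is reached, all rows of $T^{-1}$ have norm less than $1/h_{i+1}$, so Hadamard's inequality gives $|\det T|>h_{i+1}^d$. The number of passes through (S.3) in this stage is therefore at most

$$1+\frac{n}{\log(1/\vartheta)}\Big(\log\rho+\frac{L}{J_{i+1}}\Big).\tag{15}$$

Stage $n$ has at most one pass. For any $i\le n$, a pass at stage $i$ uses at most

$$\prod_{l=1}^i4J_l\le4^nJ^{s^i-1}=4^n\frac{J_{i+1}}{J}$$

evaluations. Multiplying by the number of passes and summing over the stages gives (13).

Now let $s\ge a+1$. Apart from the computation of an output, a pass takes $O(1)$ operations if $i=0$ and $O(J_i^a)$ if $i\ge1$. Both bounds are $O(J_{i+1}/J)$, because $J_1=J$ and $J_{i+1}=J_i^s\ge J\,J_i^a$. An output is computed at most once, at a cost of $O(J_n^a\log(2L))$. The numbers $h_l$ require $O(\log J_n)$ square roots. The bound on the work follows.

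(b) Take $\gamma:=\max\{16\gamma_0,n/\beta^2\}$. A model is built only when $\Omega$ meets $N$. Since $\operatorname{diam}\Omega\le4\sqrt n$, all points within distance 1 of such an $\Omega$ lie in $\hat B$. Lemma 3.1 with $\bar J=J_n$, together with (14), shows that any output has the asserted properties and that

$$\|H(\xi)-p(\xi)\|\le\frac{\varepsilon^3}{16\rho^2}\quad\forall\xi\in\Omega.\tag{16}$$

It remains to exclude a stop without output. We prove at the same time, by induction, that $\zeta^*\in R(x,T)$ whenever (S.2) is entered. This is true initially, when $R(x,T)=B(\rho)$.

Suppose first that (S.2) finds a row $w^{\rm T}$. Then $w^{\rm T}T$ is a row of the identity matrix. Writing $\zeta^*=x+\sum_lt_lu_l+QTv$ with $\|v\|\le1$, we get

$$|\langle u_{i+1},\zeta^*-x\rangle|=\frac{|w^{\rm T}Tv|}{\|w\|}\le h_{i+1}.$$

Step (S.1) preserves the components of $x$ along $u_1,\dots,u_{i+1}$ and sets the others to zero. Since $\|\zeta^*\|\le\rho$, the new region contains $\zeta^*$.

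Suppose next that (S.4) is reached. For $\xi\in\Omega\cap N$, the Minty inequality and (16) give

$$\langle p(\xi),\zeta^*-\xi\rangle\le\|p(\xi)-H(\xi)\|\,(2\rho+1)\le\frac{\varepsilon^3}{4\rho}.$$

Thus $\zeta^*\in Z\cap R(x,T)$. Also $r_p>\varepsilon$ on $\Omega\cap N$, since no point was returned. By Proposition 3.2, $i<n$ and there is a unit vector $g=Q\tilde g$ with $\langle g,\zeta-x\rangle\le\varepsilon$ on $Z$.

As (S.2) found no row, we have $\|T^{-1}\|\le\sqrt n/h_{i+1}$, and hence $\|T^{\rm T}\tilde g\|\ge\sqrt{\varepsilon/n}$. Every point $x+\sum_lt_lu_l+QTv$ of $Z\cap R(x,T)$ therefore satisfies

$$\Big\langle\frac{T^{\rm T}\tilde g}{\|T^{\rm T}\tilde g\|},v\Big\rangle\le\sqrt{n\varepsilon}\le\beta.$$

By Lemma 2.3, some pair satisfies (12). Whichever such pair is chosen, the new region contains $\zeta^*$. This completes the induction, and by (a) the procedure stops with an output. ■

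The proposition yields explicit rates when bounds on the derivatives are available.

COROLLARY 4.3 *Let $H$ have a Minty point in $B(\rho)$, where $\rho\ge1$. For all sufficiently small $\varepsilon$, Procedure 4.1 with $s=2$ and a suitable $J$ finds a point with $r_H\le2\varepsilon$ within the following numbers of evaluations.*

(a) *If $H$ is of class $C^m$ with $m\ge2^{2^{n-1}+2}$, at most $c'm^{-2^{1-n}}\log(1/\varepsilon)$, where $c'$ depends only on $n$ and $C$.*

(b) *If $H$ is $C^\infty$ and satisfies a Gevrey bound $\|H^{(j)}\|\le\Lambda^j(j!)^\sigma$ on $\hat B$ for all $j\ge1$, at most $O\big((\log(1/\varepsilon))^{1-2^{-n}}\big)$.*

*The threshold for $\varepsilon$ depends only on $n$, $C$, $\rho$ and the bounds on the derivatives.*

*Proof* (a) Take the largest power of two $J$ with $4J^{2^{n-1}}\le m$. Then $J\ge\max\{2,m^{2^{1-n}}/8\}$. For small $\varepsilon$, condition (14) holds and $J_{n+1}\log(2\rho)\le L$. Now apply (13).

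(b) Take the largest power of two $J$ with $J^{2^n}\le L$. Then $J_{n+1}\le L$ and $J_n\le\sqrt L$. Hence $\log(\gamma^{J_n}M\rho^2)=O(\sqrt L\log L)$, so (14) holds for large $L$. The bound (13) is $O(L/J)=O(L^{1-2^{-n}})$. ■

## 5. Algorithm and convergence

The algorithm needs no bound on a solution or on the derivatives of $F$. It tries several values of $J$ and checks the results. A switch $\delta\in\{0,1\}$ turns regularization on or off. Put

$$\eta_k:=2^{-2^k},\qquad F_k(\zeta):=F(\zeta)+\delta\eta_k\zeta.$$

A point $\zeta$ is *acceptable* at iteration $k$ if

$$r_{F_k}(\zeta)\,(1+\|\zeta\|+\|F_k(\zeta)\|)\le\eta_k^2.\tag{17}$$

By Lemma 2.2(a), this test takes one evaluation and $O(1)$ operations.

ALGORITHM 5.1 (*least-square cutting-plane method*)

(S.0) *Choose $\zeta^1\in\mathbb R^n$ and $\delta\in\{0,1\}$. Set $k:=2$.*

(S.1) *Set $H:=F_k$ and $\varepsilon:=\eta_k^3$. Let $\mathcal J_k$ be the set of powers of two in $[2,k]$.*

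(S.2) *For $J\in\mathcal J_k$ in increasing order, perform the least-square step with $i=n$, the standard basis, $x=\zeta^{k-1}$ and $J_1=\cdots=J_n=J$. As soon as an acceptable point is returned, call it $\zeta^k$ and go to* (S.4).

(S.3) *For $J\in\mathcal J_k$ in decreasing order, run Procedure 4.1 with $\rho=J$ and $s=a+1$. As soon as an acceptable point is output, call it $\zeta^k$ and go to* (S.4). *If none is found, set $\zeta^k:=\zeta^{k-1}$.*

(S.4) *Set $k:=k+1$ and go to* (S.1).

Let $W_k$ be the total work up to the end of iteration $k$. Let $\zeta[W]$ be the latest iterate available after $W$ units of work. The following theorem is our main result.

THEOREM 5.2 *Let $F$ be of class $C^\infty$. Suppose that either*

(i) *$F$ has a Minty point and $\delta=0$, or*

(ii) *$F$ is monotone, $S\ne\emptyset$ and $\delta=1$.*

*Then Algorithm 5.1 has the following properties.*

(a) *$r_F(\zeta^k)=O(2^{-2^k})$ and $W_k=o(2^k)$.*

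(b) *A residual at most $\epsilon$ is reached with $o(\log(1/\epsilon))$ work as $\epsilon\downarrow0$, and*

$$\lim_{W\to\infty}r_F(\zeta[W])^{1/W}=0.$$

*For the SOCCP* (2), *the same statements hold with $\Psi$ in place of $r_F$.*

(c) *In case* (ii), *the entire sequence $\{\zeta^k\}$ converges to the least-norm solution $\zeta^\dagger$.*

*Proof* Each $F_k$ has a Minty point $z^k$, and these can be chosen to form a bounded sequence. In case (i), take a fixed Minty point of $F$. In case (ii), take the solution of ${\rm VI}(F_k)$ and use Lemma 2.4(a).

Fix any power of two $J^*\ge\max\{2,\sup_k\|z^k\|\}$, and consider Procedure 4.1 with $J=\rho=J^*$. The ball $\hat B$ and the order $4J_n$ do not depend on $k$. The mappings $F_k$ and their derivatives up to this order are bounded on $\hat B$, uniformly in $k$. Thus (14) holds for all large $k$, and the procedure outputs a point of $\hat B$ with $r_{F_k}\le2\eta_k^3$. This point is acceptable for large $k$, because the second factor in (17) is bounded on $\hat B$. Consequently, every sufficiently late iteration finds an acceptable point, and it never runs Procedure 4.1 with $J<J^*$.

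We now estimate the work $w_k$ of such an iteration. Here $L=3\cdot2^k$. Every $J\in\mathcal J_k$ satisfies $J\le k$, so the number $J_{n+1}$ in (11) is at most $k^{s^n}$. The work in (S.2) is bounded by a polynomial in $k$. By Proposition 4.2(a), there is a polynomial $\pi$, depending only on $n$ and $C$, such that

$$w_k\le\pi(k)+\sum_{J\in\mathcal J_k,\ J\ge J^*}\frac{3c\,2^k}{J}\le\pi(k)+\frac{6c\,2^k}{J^*}.$$

Hence $\limsup_k2^{-k}w_k\le6c/J^*$. The constant $c$ does not depend on $J^*$, and $J^*$ can be taken arbitrarily large. Therefore $w_k=o(2^k)$, and summation gives $W_k=o(2^k)$.

In case (i), the test (17) gives $r_F(\zeta^k)\le\eta_k^2$ for large $k$. In case (ii), Lemma 2.4(b) and (17) give

$$\|\zeta^k-z^k\|^2\le c_F\eta_k\tag{18}$$

for large $k$. Together with Lemma 2.4(a), this proves (c). In particular $\{\zeta^k\}$ is bounded, and (5) yields $r_F(\zeta^k)\le\eta_k^2+\eta_k\|\zeta^k\|=O(\eta_k)$. This proves (a). For problem (2), the upper bound in (6) also gives $\|\Phi(\zeta^k)\|=O(\eta_k)$, by (17) in case (i) and by boundedness in case (ii).

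To prove (b), note that by (a) a residual at most $\epsilon$ is reached at an index $k$ with $2^k=O(\log(1/\epsilon))$. The work needed is therefore $o(\log(1/\epsilon))$. Finally, if $W_k\le W<W_{k+1}$, then $\zeta[W]=\zeta^k$ and $2^k/W\ge2^k/W_{k+1}\to\infty$. Hence

$$r_F(\zeta[W])^{1/W}\le\big(O(1)\,2^{-2^k}\big)^{1/W}\to0.$$

The same argument applies to $\Psi$. ■

We next show that the algorithm exploits an error bound of any order without knowing that order. For problem (2), the hypothesis below is equivalent to (4) near $\zeta^\dagger$, in view of (6).

THEOREM 5.3 *Let $F$ be monotone and of class $C^\infty$, let $S\ne\emptyset$, and let $\delta=1$. Suppose that $\operatorname{dist}(\zeta,S)\le\kappa\,r_F(\zeta)^\theta$ for all $\zeta$ near $\zeta^\dagger$, where $\kappa>0$ and $0<\theta\le1$. Then*

$$\|\zeta^k-\zeta^\dagger\|=O(\eta_k^{\theta/2}),$$

*so the convergence is R-quadratic. Every sufficiently late iteration ends in* (S.2). *It uses $O(k)$ operations and a number of evaluations bounded in terms of $n$ and $\theta$.*

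*Proof* Let $z^k$ solve ${\rm VI}(F_k)$. Lemma 2.4(a) and the error bound give $\|z^k-\zeta^\dagger\|=O(\eta_k^{\theta/2})$. The first assertion now follows from (18). Since $\eta_{k-1}=\eta_k^{1/2}$, we also have

$$\|z^k-\zeta^{k-1}\|=O(\eta_k^{\theta/4}).$$

Let $J$ be the least power of two greater than $12/\theta$. The corresponding cube in (S.2) has half-width $2\eta_k^{3/J}$, and $3/J<\theta/4$. It therefore contains $z^k$ for all large $k$.

These cubes stay in a bounded set, so Lemma 3.1 applies with $\bar J=J$ and with $M$ independent of $k$. For large $k$ we obtain

$$r_p(z^k)\le\|p(z^k)-F_k(z^k)\|\le\varepsilon.$$

Thus (8) holds. The returned point lies in a fixed bounded set and satisfies $r_{F_k}\le2\eta_k^3$, so it is acceptable for large $k$. The iteration therefore ends at this value of $J$ or earlier. Since $J\le24/\theta$ and $\log(2L)=O(k)$, the cost bounds follow from Section 3. ■

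Symmetric cones are semi-algebraic, so both theorems apply to symmetric cone complementarity problems in standard form, with the natural residual.

They also apply to the general form (1), but only with a stronger oracle. Suppose that $F$ and $G$ are $C^\infty$ and jointly monotone, and that $F+G$ is a diffeomorphism of $\mathbb R^n$. Put $X:=F\circ(F+G)^{-1}$ and

$$H(w,v):=(X(w)-v,\ w+v-2X(w)),\qquad C:=\mathbb R^n\times\mathcal K.$$

With $\Delta$ denoting differences between two points,

$$\langle\Delta H,(\Delta w,\Delta v)\rangle=\langle\Delta X,\Delta w-\Delta X\rangle+\|\Delta X-\Delta v\|^2\ge0,$$

so $H$ is monotone. The pair $(w,v)$ solves ${\rm VI}(H)$ exactly when $v=X(w)$ and $(F+G)^{-1}(w)$ solves (1). Each evaluation of $H$ requires one inversion of $F+G$, whose cost is not included in our bounds.

## 6. Lower bounds

In this section, a *method* is any deterministic rule that chooses $\zeta^1$ and then chooses each $\zeta^{k+1}$ from the germs of $F$ at $\zeta^1,\dots,\zeta^k$. It may use derivatives of all orders and unlimited computation. An algorithm that reports points other than those it evaluates is covered by inserting the reported points into the sequence. If it reports one point after each evaluation, this at most doubles the indices.

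The proof uses the resisting-oracle technique [14]. For univariate zero finding, the corresponding limitation on the distance to the root is due to Sikorski and Trojan [19].

THEOREM 6.1 *Fix a cone $\mathcal K$ and a method. In each of the following cases there is a mapping $F$ for which* (2) *has a unique solution $\zeta^*$, this solution is strictly complementary, and the stated bounds hold for all $k\ge1$.*

(a) *Given any sequence $\omega_k\to\infty$, the mapping can be chosen monotone and $C^\infty$, with*

$$r_F(\zeta^k)\ge c_0\,2^{-k\omega_k}\quad\text{and}\quad\|\zeta^k-\zeta^*\|\ge7^{-k}$$

*for some $c_0>0$.*

(b) *Given an integer $m\ge1$, it can be chosen monotone and $C^m$, with $r_F(\zeta^k)\ge7^{-(m+1)k}$.*

(c) *If monotonicity is not required, it can be chosen $C^\infty$, with $r_F(\zeta^k)\ge2^{-(1+\log k)^3}$.*

*Proof* Fix a unit vector $u\in\operatorname{int}(\mathcal K)$, write $t=\langle u,\zeta\rangle$, and set

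$$F(\zeta):=\zeta-tu+\varphi(t)u.\tag{19}$$

We shall choose $\varphi$ so that it has exactly one zero $t^*\in[1,2]$, satisfies $|\varphi|\le1$, and is non-positive on $(-\infty,t^*]$.

We have $\Pi(\zeta-F(\zeta))=\max\{0,t-\varphi(t)\}\,u$. Taking the component of the residual vector along $u$ gives

$$r_F(\zeta)\ge|\min\{t,\varphi(t)\}|\ge|\varphi(t)|,\tag{20}$$

where the last step uses that $\varphi(t)>0$ implies $t>1\ge\varphi(t)$. It follows that $\zeta^*=t^*u$ is the only solution. It is strictly complementary because it lies in $\operatorname{int}(\mathcal K)$. If $\varphi$ is non-decreasing, then $F$ is monotone.

Let $\chi$ be a non-decreasing $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For an interval $I_j=[a_j,b_j]$ of length $\ell_j$, let $3I_j$ be the concentric closed interval of length $3\ell_j$, and put

$$\chi_j(t):=\chi\Big(\frac{t-b_j}{\ell_j}\Big)-\chi\Big(\frac{a_j-t}{\ell_j}\Big).$$

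This function is non-decreasing, vanishes on $I_j$, and equals $\pm1$ outside $3I_j$. Its $m$th derivative is $O(\ell_j^{-m})$. Starting from $I_0=[1,2]$, we choose intervals with $3I_j\subseteq I_{j-1}$ and let $t^*$ be their common point. Write $t_k:=\langle u,\zeta^k\rangle$.

*Parts* (a) *and* (b). Let $\varphi:=\sum_{j\ge1}\alpha_j\chi_j$ and $\ell_j:=7^{-j}$. For (a), take $\alpha_j:=c_02^{-j\omega_j}$, with $c_0$ chosen so that $\sum_j\alpha_j\le1$. For (b), take $\alpha_j:=7^{-(m+1)j}$. The series of derivatives converge uniformly, to all orders in (a) and up to order $m$ in (b). Thus $\varphi$ has the required smoothness, is non-decreasing, and vanishes only at $t^*$.

Suppose that $I_{k-1}$ and $t_k$ have been determined. Divide $I_{k-1}$ into seven equal parts. The union of the first three is disjoint from the union of the last three, so one of these closed intervals misses $t_k$. Take it as $3I_k$. Near $t_k$ we then have

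$$\varphi=\sum_{j<k}\alpha_j\chi_j\pm\sum_{j\ge k}\alpha_j,$$

where the sign depends only on the side of $I_k$ on which $t_k$ lies. The germ of $F$ at $\zeta^k$ is therefore independent of all later choices. This determines $\zeta^{k+1}$, and the construction continues.

Every $\chi_j(t_k)$ is zero or has the sign of $t_k-t^*$. Hence $|\varphi(t_k)|\ge\alpha_k$. Also $|t_k-t^*|\ge\ell_k$, since $t^*\in I_k$ and $t_k\notin3I_k$. Now (20) proves (a) and (b).

*Part* (c). Let $\alpha_j:=2^{-j^3}$, $\ell_j:=2^{-j-3}\ell_{j-1}$ and $\varphi:=-\sum_{j\ge1}\alpha_j\chi_j^2$. Since $\ell_j=2^{-O(j^2)}$, the function $\varphi$ is $C^\infty$. It is non-positive and vanishes only at $t^*$.

Given $I_1,\dots,I_{j-1}$, generate the first $2^j$ points of the method for the function

$$\varphi_j:=-\sum_{l<j}\alpha_l\chi_l^2-\sum_{l\ge j}\alpha_l.$$

The corresponding numbers $t_k$ leave an open gap of length at least $2^{-j-1}\ell_{j-1}=4\ell_j$ in $I_{j-1}$. Place $3I_j$ in this gap. Whatever the later choices are, $\varphi=\varphi_j$ outside $3I_j$. The method therefore generates the same first $2^j$ points for $\varphi$, and $|\varphi(t_k)|\ge\alpha_j$ for $k\le2^j$. Taking $j=1+\lfloor\log k\rfloor$ and using (20) completes the proof. ■

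Part (a) shows that no prescribed superlinear rate holds throughout the class of Theorem 5.2. In particular, no convergence order greater than one can be guaranteed. It also shows that the residual in that theorem cannot be replaced by the distance to the solution. Part (b) shows that no finite order of smoothness suffices, and that the factor $1/m$ in Corollary 4.3(a) has the correct order when $n=1$. Part (c) shows that smoothness and uniqueness alone do not even give a linear rate.

For an explicit example, take $\varphi(t)=\operatorname{sign}(t-1)\exp(-1/|t-1|)$ in (19), with $\varphi(1)=0$. The problem is monotone and $C^\infty$, and $r_F(tu)=|\varphi(t)|$ for $t$ near 1. Thus (4) fails for every $\theta>0$ at its unique solution $u$, while Theorem 5.2 applies.

## 7. Conclusion

For solvable monotone $C^\infty$ SOCCPs in standard form, and for the corresponding KKT systems of convex programs, the residual can be made to converge R-superlinearly in the total work. Strict complementarity, non-singularity, strict feasibility and error bounds are all unnecessary for this. The rate cannot be improved over this class by any deterministic method. Under a Hölder error bound of any order, the iterates of the same algorithm converge R-quadratically.

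The result is asymptotic and uses exact real arithmetic. The degrees in (11) grow doubly exponentially with the dimension, and we make no claim of practical efficiency. Three questions remain open: whether the exponent $2^{1-n}$ in Corollary 4.3(a) is optimal for $n\ge2$, whether the general form (1) can be treated at the same rate without an oracle for $(F+G)^{-1}$, and whether the Cartesian $P_0$-property used in [16] can replace the Minty condition.
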